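\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\DS}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}
\title{Soft Seeding without Prior Information:\\ FAQ on Graphs with Spread-Out Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FAQ algorithm matches two graphs by Frank--Wolfe ascent on an indefinite relaxation. Its recovery guarantees assume a starting matrix that already carries information about the true correspondence. We ask whether heterogeneous edge probabilities can stand in for this information. We study correlated latent position graphs whose kernel is bounded away from $0$ and $1$ and whose normalized expected degrees have a bounded density.

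Suppose first that the graphs are dense, the kernel is Lipschitz, the positions have a bounded density in dimension at least five, and a position is stably determined by its expected degree profile. Then FAQ, started at the barycenter with random tie-breaking, matches all but $O(n^{0.95})$ vertices in two steps at any edge correlation $\rho\ge0$. It is exact after three steps for fixed $\rho>0$, and after a bounded number of steps once $\rho\ge K\sqrt{\log n/n}$. Neither the dimension in the first claim nor the order of $\rho$ in the last can be lowered in general.

We then build a soft seed from the observed degree ranks. From it FAQ is exact in one step, with no condition on smoothness, dimension or profiles, whenever the average degree is at least $K\rho^{-4}\log^3 n$.
\end{abstract}

\section{Introduction}

Two networks observed on the same individuals can be compared vertex by vertex only after their labels have been reconciled. Graph matching tries to do this from the edges alone. Given adjacency matrices $A$ and $B$, it looks for a permutation matrix $P$ that minimizes
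\begin{equation}\label{eq:gm}
\|A-PBP^T\|_F^2 .
\end{equation}
A widely used heuristic is the FAQ algorithm \cite{FAQ}, which runs the Frank--Wolfe method on a relaxation over doubly stochastic matrices. The relaxation has the correct global optimum for sufficiently correlated random graphs \cite{relax}. It is indefinite, however, so the outcome depends on the starting point.

Fang, Sussman and Lyzinski \cite{FSL} proposed to encode prior knowledge in the starting matrix, which they call a soft seed. They give a two-step guarantee from mixtures of permutations having on the order of $n^{1/2+\delta}$ correct matches. In heterogeneous models their guarantee also assumes an inequality between expectations. In their simulations, heterogeneous models need markedly weaker seeds than the homogeneous one. They attribute this to the matrix $\Lambda$ of edge probabilities, and leave its interaction with the seed unexplained. We take the observation to its limit: \emph{can $\Lambda$ replace the prior information altogether?}

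We give two positive answers for graphs whose expected degrees are spread out. The first concerns FAQ started at the barycenter, a matrix of trace one. Its first step merely sorts the vertices by degree. We show that the resulting permutation is positive semidefinite in expectation, and that this property can play the role of a large trace. For dense graphs whose vertices are well separated by their degree profiles, FAQ then converges to the truth (Theorems~\ref{thm:latent} and~\ref{thm:bary}). The second answer averages the sorting permutation over blocks of ranks. The resulting soft seed needs no separation. When the edge probabilities are of a common order, it works at every fixed correlation down to polylogarithmic degrees (Theorem~\ref{thm:seed} and Corollary~\ref{cor:seed}).

We know of no earlier recovery guarantee for FAQ from the barycenter on noisy random graphs. Analyses of related refinement schemes assume a partially correct initial matching \cite{YXL,ABT}. The guarantees for the unregularized convex relaxation require polynomially small noise \cite{MVVW}. For latent position graphs, Zhang \cite{Zhang} aligns the two probability matrices consistently without seeds, but does not recover the vertex correspondence. Qi et al.\ \cite{Qi} recover it for uncorrelated random dot product graphs, using hard seeds.

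Among other unseeded methods, the closest is matching by degree profiles, the distributions of the neighbors' degrees \cite{DMWX}. Ding, Fei and Wang \cite{DFW} prove that it succeeds for nearly arbitrary $\Lambda$ at correlation $1-O(\log^{-2}n)$. They suggest that inhomogeneity, as in the Chung--Lu model, might help at lower correlation. Corollary~\ref{cor:seed} confirms this for weights of a common order with a bounded density. Power-law graphs can instead be attacked through their hubs \cite{BFK}, which our models lack. For homogeneous graphs, any fixed correlation suffices when the degrees grow polynomially \cite{DL}. At polylogarithmic degrees the known polynomial-time guarantees need $\rho^2$ above Otter's constant, about $0.338$ \cite{MWXY}.

Section~\ref{sec:back} recalls the algorithm and the model, and Section~\ref{sec:seeds} constructs seeds from degrees. Section~\ref{sec:theory} states the results and outlines the arguments. Full proofs are in the Appendix.

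\section{Background}\label{sec:back}

Let $\DS$ be the set of $n\times n$ doubly stochastic matrices, $I$ the identity and $J$ the all-ones matrix. The \emph{barycenter} of $\DS$ is $J/n$. We write $M_i$ for the $i$th row of $M$, viewed as a column vector, and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We take $n$ large throughout, and ``with high probability'' means with probability tending to one.

\subsection{The FAQ algorithm}

Define the symmetric bilinear form
\[
b(D,Q)=\tr(ADBQ^T),
\]
which takes values in $[0,n^2]$ on $\DS\times\DS$. Minimizing \eqref{eq:gm} is the same as maximizing $f(P)=b(P,P)$ over permutation matrices. From $D_0\in\DS$, FAQ repeats two operations.
\begin{enumerate}
\item Choose a permutation matrix $Q_k$, the \emph{direction}, maximizing $b(D_k,\cdot)$.
\item Let $D_{k+1}$ maximize $f$ on the segment from $D_k$ to $Q_k$.
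\end{enumerate}
Ties may be broken arbitrarily, with one exception: if $D_0=J/n$, we choose $Q_0$ uniformly among the maximizers.

The true correspondence will be $I$, and the loss is $\ell(D)=n-\tr D$. On stopping at $D$, FAQ returns the nearest permutation matrix $P$. This at most doubles the loss, because
$n-\ell(D)\le\tr(DP^T)\le n-\ell(P)+\ell(D)$.

Call $D$ \emph{stationary} if $b(D,Q-D)\le0$ for all $Q\in\DS$. Local maxima are stationary. So are all limit points of FAQ, since step $k$ raises $f$ by at least $b(D_k,Q_k-D_k)^2/(2n^2)$.

\subsection{Model}

We use the correlated heterogeneous Erd\H{o}s--R\'enyi model of \cite{FSL}. The matrices $A,B$ are symmetric with zero diagonal, and the pairs $(A_{ij},B_{ij})$, $i<j$, are independent. Both coordinates are Bernoulli$(\Lambda_{ij})$, and their correlation is $R_{ij}$. The matrices $\Lambda$ and $R$ are symmetric. We always assume
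\begin{equation}\label{eq:standing}
\kappa p\le\Lambda_{ij}\le(1-\kappa)p,\qquad \kappa\rho\le R_{ij}\le\rho
\qquad\text{for all }i,j,
\end{equation}
where $\kappa>0$ is fixed, while $p\in(0,1]$ and $\rho\in[0,1]$ may depend on $n$. Put $S_{ij}=\operatorname{Cov}(A_{ij},B_{ij})$. Then $S_{ii}=0$, and $\kappa^3\rho p\le S_{ij}\le\rho$ for $i\ne j$.

Number the vertices so that the expected degrees $\mu_i=\sum_{j\ne i}\Lambda_{ij}$ are nondecreasing. The algorithm does not use this numbering. Set
\[
T=\sqrt{np\log n},\qquad U_k=\{i:|\mu_i-\mu_k|\le8T\},\qquad N=\max_k|U_k| .
\]
Thus $N$ bounds the number of vertices that can be confused with a given one on the basis of degree.

\begin{definition}[Latent position model]
Let $X,X_1,\dots,X_n$ be i.i.d.\ with a fixed law on a space $\mathcal X$, and fix a symmetric measurable kernel $W:\mathcal X^2\to[\kappa,1-\kappa]$. Given the $X_i$, take $\Lambda_{ij}=pW(X_i,X_j)$ and $R=\rho J$. Write $\overline W(x)=\Ex W(x,X)$.

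The model is \emph{spread} if $\overline W(X)$ has a bounded density. It is \emph{regular of dimension $d$} if, in addition, $\mathcal X\subset\mathbb R^d$ is bounded, $X$ has a bounded density, $W$ is Lipschitz, and
\begin{equation}\label{eq:profile}
\sup_\tau\Big|\Ex\big[(W(x,X)-W(x',X))\,\mathbf 1\{\overline W(X)\le\tau\}\big]\Big|\ge c\,|x-x'|
\end{equation}
for all $x,x'\in\mathcal X$.
\end{definition}

Condition \eqref{eq:profile} says that a position is stably determined by the expected number of neighbors it has in each range of degrees. It does not restrict the rank of $W$ or the signs of its eigenvalues.

\section{Seeds from degrees}\label{sec:seeds}

Let $d_A,d_B$ be the degree vectors. List the vertices as $\alpha_1,\dots,\alpha_n$ in increasing order of $d_A$, and as $\beta_1,\dots,\beta_n$ in increasing order of $d_B$. Ties are broken uniformly at random, independently in the two graphs.

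\subsection{The sorting permutation}

At the barycenter, $b(J/n,Q)=d_A^TQd_B/n$. By the rearrangement inequality, the maximizers are the matchings that pair a degree ordering of $A$ with a degree ordering of $B$. They form one orbit under degree-preserving relabelings of the two graphs. A uniform maximizer is therefore
\begin{equation}\label{eq:sort}
P=\sum_{k=1}^n e_{\alpha_k}e_{\beta_k}^T .
\end{equation}
Any assignment solver produces this distribution if each graph is first relabeled at random.

\subsection{The degree seed}

Fix an integer $m\le n$. Cut the ranks $1,\dots,n$ into consecutive blocks $\cI_a=\{k_{a-1}+1,\dots,k_a\}$, $a=1,\dots,s$, each of size between $m$ and $2m$. Let $V_a=\{\alpha_k:k\in\cI_a\}$ and $V'_a=\{\beta_k:k\in\cI_a\}$. The \emph{degree seed} with block size $m$ is
\begin{equation}\label{eq:seed}
D_0=\sum_{a=1}^s\frac{\mathbf 1_{V_a}\mathbf 1_{V'_a}^T}{|\cI_a|}\in\DS .
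\end{equation}
This is the construction of \cite{FSL} for a pair of partitions, applied to partitions read off the graphs. It is also the average of \eqref{eq:sort} over reorderings within the blocks.

\section{Theoretical guarantees}\label{sec:theory}

We begin with the barycenter in the latent position model.

\begin{theorem}\label{thm:latent}
Consider a regular model of dimension $d\ge5$ with $p=1$, and start FAQ at $J/n$. There is a constant $K$ such that the following hold with high probability.
\begin{enumerate}
\item[(a)] For any $\rho\in[0,1]$, we have $\ell(D_k)\le n^{0.95}$ for all $k\ge2$.
\item[(b)] If $\rho\ge K\sqrt{\log n/n}$, then $D_k=I$ for all $k\ge32$.
\item[(c)] If $\rho\ge n^{-1/20}$, then $D_k=I$ for all $k\ge3$.
\end{enumerate}
\end{theorem}

The numerical values are not optimized. The theorem follows from a statement about deterministic $\Lambda$. Write $\delta_{ij}=\|\Lambda_i-\Lambda_j\|_\infty$.

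\begin{theorem}\label{thm:bary}
Let $p=1$, let $L,\lambda>0$ be fixed, and let $\theta=\theta_n\to0$. Assume the following.
\begin{enumerate}
\item[(H1)] $N\le LT$.
\item[(H2)] $\max_{q\le n}\big|\sum_{k\le q}(\Lambda_{ik}-\Lambda_{jk})\big|\ge\lambda n\,\delta_{ij}$ for all $i,j$.
\item[(H3)] For some $\eta>0$ with $\theta\eta^2\ge\sqrt{\log^3n/n}$, at most $\theta n$ vertices $i$ have $\min_{j\ne i}\delta_{ij}<\eta$.
\end{enumerate}
Start FAQ at $J/n$. There are constants $C,K$, depending on $\kappa,L,\lambda$, such that the following hold with high probability.
\begin{enumerate}
\item[(a)] $\ell(D_k)\le C\theta n$ for all $k\ge2$.
\item[(b)] If $\rho\ge K\sqrt{\log n/n}$, then $D_k=I$ for all $k\ge C\log n/\log(1/\theta)$.
\item[(c)] If $\rho\ge K\theta$, then $D_k=I$ for all $k\ge3$.
\end{enumerate}
\end{theorem}

These hypotheses involve only row sums and pairs of rows of $\Lambda$. The expectation condition in \cite[Section~4]{FSL}, by contrast, ranges over triples of permutations.

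From the degree seed, (H2) and (H3) can be dropped and the graphs may be sparse. The price is a stronger requirement on $\rho$.

\begin{theorem}\label{thm:seed}
There is a constant $K=K(\kappa)$ with the following property. If
\begin{equation}\label{eq:m}
\max\Big\{8N,\ \frac{K\log n}{p}\Big\}\le m\le\frac{\rho^2n}{K\log n},
\end{equation}
then with high probability FAQ, started at the degree seed with block size $m$, has $D_k=I$ for all $k\ge1$.
\end{theorem}

\begin{corollary}\label{cor:seed}
For every spread model there are constants $C,K$ with the following property. If $\rho^4np\ge K\log^3n$, then with high probability FAQ reaches $I$ in one step from the degree seed with $m=\lceil C\sqrt{n\log n/p}\,\rceil$.
\end{corollary}

The main difficulty is that our seeds depend on the graphs being matched. Sorting is also unstable: a single edge can alter several pairs in \eqref{eq:sort}. Two facts overcome this (Proposition~\ref{prop:sort}).

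First, sorting is \emph{local}. The vertex of rank $k$ is determined by the degrees of the vertices in $U_k$, so sums over ranks concentrate. Second, sorting is \emph{positive}. The graphs are conditionally i.i.d.\ given their shared randomness, and the same rule is applied to each, so $\Ex P$ is a Gram matrix.

For Theorem~\ref{thm:bary}, these facts show that the second direction moves a typical vertex by at most $n^{-1/4+o(1)}$ in the distance $\delta$. We never need to estimate $\tr P$. In dimension $d\ge5$ this displacement is below the spacing $n^{-1/d}$ of the positions, so most vertices are matched correctly. A contraction estimate, uniform over $\DS$, controls all later steps.

For Theorem~\ref{thm:seed}, the gradient at \eqref{eq:seed} consists of inner products of binned degree profiles. Locality and positivity let us treat these profiles like correlated feature vectors in database alignment \cite{DCK}.

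\subsection{Implications}

\subsubsection{Examples}

Consider a mixed membership blockmodel with $d+1$ communities. Here $W(x,y)=x^TMy$, where $M$ is symmetric with entries in $(0,1)$, and $X$ is Dirichlet with parameters $\gamma_1,\dots,\gamma_{d+1}\ge1$. Suppose that $M$ is invertible and that $u=M\,\Ex X$ has distinct coordinates, so that the communities have distinct expected degrees. We claim that the model is regular of dimension $d$.

The function $\overline W(x)=\langle u,x\rangle$ is affine and nonconstant on the simplex, so the model is spread. The left side of \eqref{eq:profile} is a seminorm of $w=M(x-x')$, and it suffices to show that it is a norm. If it vanishes at $w$, then $\Ex[\langle w,X\rangle\mid\langle u,X\rangle]=0$. Write $X=G/\|G\|_1$, where $G$ has independent Gamma$(\gamma_k)$ coordinates. Since $\|G\|_1$ is independent of $X$, for every $z\ge0$,
\[
0=\Ex\big[\langle w,G\rangle e^{-z\langle u,G\rangle}\big]
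=\prod_k(1+zu_k)^{-\gamma_k}\sum_k\frac{w_k\gamma_k}{1+zu_k}.
\]
The poles are distinct, so $w=0$. Theorem~\ref{thm:latent} therefore covers these blockmodels when there are at least six communities.

Corollary~\ref{cor:seed} covers them with any number of communities from two upward. It also covers Chung--Lu graphs, where $W(x,y)=xy$ and $X$ has a bounded density on a compact subinterval of $(0,1)$.

\subsubsection{Limits of the relaxation}

At weak correlation, the restrictions in Theorem~\ref{thm:latent} come from the objective. No other starting point would remove them.

\begin{proposition}\label{prop:lower}
Consider a regular model of dimension $d$ with $p=1$. There is $c>0$ such that the following hold with high probability.
\begin{enumerate}
\item[(a)] If $d\le4$ and $\rho\le n^{-1/2}$, every stationary point has $\ell(D)\ge cn/\log n$.
\item[(b)] If $d\le7$ and $\rho\le c\sqrt{\log n/n}$, then $I$ is not stationary and does not minimize \eqref{eq:gm}.
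\end{enumerate}
\end{proposition}

Thus Theorem~\ref{thm:latent}(a) is false in every dimension below five. In dimensions five to seven, FAQ finds $I$ from the barycenter at a correlation within a constant factor of that needed for $I$ to solve \eqref{eq:gm}.

\section{Discussion}

A starting matrix can succeed without a large trace. When the degrees are spread out, they provide enough information to begin, and under (H2) and (H3) FAQ extracts it unaided. Theorem~\ref{thm:seed} suggests the degree seed as an inexpensive alternative to the barycenter.

We have not settled what happens from the barycenter when $d\le4$ and $\rho>0$ is fixed. Heuristically, the second direction picks each partner from about $n^{1-d/4}$ candidates. It should then make about $n^{d/4}$ correct matches by chance, which exceeds the $\sqrt n$ scale of \cite{FSL} when $d\ge3$. We therefore conjecture that FAQ is exact in dimensions three and four as well.

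Our results also exclude edge probabilities of different orders. For this reason they do not cover the particular random dot product graph simulated in \cite{FSL}, whose kernel is not bounded away from zero.

\appendix

\section{Propositions}

A family of functions of independent random variables is \emph{read-$k$} if each variable is an argument of at most $k$ of the functions.

\begin{proposition}[\cite{Finner}; see also \cite{GLSS}]\label{prop:read}
If $Y_1,\dots,Y_q$ is a read-$k$ family, then for every real $z$,
\[
\Ex\exp\Big(z\sum_iY_i\Big)\le\prod_i\big(\Ex e^{kzY_i}\big)^{1/k}.
\]
\end{proposition}

Consequently, the Hoeffding and Bernstein inequalities hold for read-$k$ sums with the exponent divided by $k$. This includes their versions for sub-Gaussian and sub-exponential summands.

We next make the sorting exactly local. Assume $np\ge9\log n$, as holds in all our results. Let $\xi_i,\xi'_i$ be independent and uniform on $(0,1)$. Define the \emph{key} $\hat d_i$ by clipping $d_A(i)$ to $[\mu_i-3T,\mu_i+3T]$ and adding $\xi_i$. Define keys for $B$ in the same way, using $\xi'_i$.

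By Bernstein's inequality, each degree is clipped with probability at most $2n^{-3}$. With high probability, then, sorting by keys is the sorting of Section~\ref{sec:seeds}. From now on $\alpha,\beta,P,V_a,V'_a$ are defined through the keys.

The underlying independent variables are the pairs $(A_{ij},B_{ij})$, which we say are \emph{attached} to $i$ and $j$, and the pairs $(\xi_i,\xi'_i)$, attached to $i$.

\begin{proposition}\label{prop:sort}
\begin{enumerate}
\item[(a)] A vertex $i\notin U_k$ has rank less than $k$ if $i<k$, and rank greater than $k$ if $i>k$. Hence $\alpha_k\in U_k$, and both $\alpha_k$ and the set $\{\alpha_1,\dots,\alpha_k\}$ are determined by the keys of the vertices in $U_k$. The same holds for $\beta$.
\item[(b)] There is a $\sigma$-field $\cG$ such that, for all bounded functions $\phi,\psi$,
\[
\Ex[\phi(A,\xi)\psi(B,\xi')]=\Ex\big[\,\Ex[\phi(A,\xi)\mid\cG]\ \Ex[\psi(A,\xi)\mid\cG]\,\big].
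\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Every key satisfies $|\hat d_i-\mu_i|\le4T$, so the $k$th smallest key is within $4T$ of $\mu_k$. If $i\notin U_k$ and $i<k$, then $\hat d_i<\mu_k-4T$. The case $i>k$ is symmetric.

(b) We use the standard resampling description of correlation. Independently for each $i<j$, with probability $R_{ij}$ let $A_{ij}$ and $B_{ij}$ share one Bernoulli$(\Lambda_{ij})$ value, and otherwise draw them independently. Let $\cG$ record which entries are shared, together with the shared values. Given $\cG$, the pairs $(A,\xi)$ and $(B,\xi')$ are i.i.d.
\end{proof}

\section{Main lemmas}

In this section $p=1$, and we assume
\begin{equation}\label{eq:rows}
|\Lambda_i-\Lambda_j|^2\ge\lambda^2n\,\delta_{ij}^2\qquad\text{for all }i,j.
\end{equation}
This follows from (H2) by the Cauchy--Schwarz inequality. Put $\nu=\min(\lambda^2,\kappa^3)/2$. For $D\in\DS$ define
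\[
\ell_D=\ell(D),\qquad \sigma_D=\sum_{i,j}D_{ij}\delta_{ij}^2,\qquad \cE_D=\sigma_D+\rho\,\ell_D .
\]
All three are affine in $D$. Decompose $b=b_0+Z$, where
\[
b_0(U,V)=\tr(\Lambda U\Lambda V^T)+\sum_{i,j}S_{ij}U_{jj}V_{ii}.
\]
We will often use that, for symmetric $\Gamma$ and $Q\in\DS$,
\begin{equation}\label{eq:gram}
\tr\big(\Gamma(I-Q)^T\big)=\frac12\sum_{i,j}Q_{ij}(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}).
\end{equation}

\begin{lemma}\label{lem:main}
For all $D,Q\in\DS$,
\begin{equation}\label{eq:b0}
\nu n\cE_Q\le b_0(I,I-Q)\le n\cE_Q,\qquad
|b_0(I-D,I-Q)|\le\sqrt{\ell_D\ell_Q\cE_D\cE_Q}.
\end{equation}
With high probability, simultaneously for all $D,Q\in\DS$,
\begin{equation}\label{eq:Z}
\begin{aligned}
|Z(I,I-Q)|&\le16T\ell_Q,\\
|Z(I-D,I-Q)|&\le16\sqrt{\log n}\,\big(\ell_D\sqrt{\ell_Q}+\ell_Q\sqrt{\ell_D}\big).
\end{aligned}
\end{equation}
On this event, $|Z(D,I-Q)|\le48nT$.
\end{lemma}

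\begin{proof}
By \eqref{eq:gram},
\[
b_0(I,I-Q)=\frac12\sum_{i,j}Q_{ij}|\Lambda_i-\Lambda_j|^2+\sum_i(1-Q_{ii})\sum_jS_{ij}.
\]
With \eqref{eq:rows}, this gives the first part of \eqref{eq:b0}.

The $(i,k)$ entries of $\Lambda(I-D)$ and $(I-Q)\Lambda$ are at most $\sum_jD_{jk}\delta_{jk}$ and $\sum_lQ_{il}\delta_{il}$ in absolute value. Also $\sum_{j,k}D_{jk}\delta_{jk}\le\sqrt{\ell_D\sigma_D}$. Hence
\[
|b_0(I-D,I-Q)|\le\sqrt{\ell_D\sigma_D\ell_Q\sigma_Q}+\rho\,\ell_D\ell_Q,
\]
and Cauchy--Schwarz gives the second part.

For \eqref{eq:Z} we follow \cite{FSL} in taking a union bound over permutations and then extending to mixtures. Let $U,V$ be $0$--$1$ matrices with at most one $1$ in each row and column, having $u$ and $v$ ones respectively. Then $b(U,V)$ is the sum of the $uv$ terms $A_{ij}B_{kl}$ with $U_{jk}=V_{il}=1$. The indices $(i,j)$ determine $(k,l)$ and conversely, so these terms form a read-$4$ family. Therefore
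\[
\Pr\big[|b(U,V)-\Ex b(U,V)|>x\big]\le2e^{-x^2/(2uv)} .
\]
The mean differs from $b_0(U,V)$ only through terms with $i=j$, with $k=l$, or with $(k,l)=(i,j)$. There are at most $\min(u,v)$ terms of each kind.

Take $x=3\sqrt{uv(u+v)\log n}$. There are at most $n^{2(u+v)}$ pairs $U,V$ with given $u,v$. So with high probability
\[
|Z(U,V)|\le4\sqrt{\log n}\,(u\sqrt v+v\sqrt u)\qquad\text{for all such }U,V.
\]
If $D$ is a permutation matrix, $I-D$ is a difference of two such matrices, each with $\ell_D$ ones. This proves the second line of \eqref{eq:Z} for permutations. Its right side is concave in $D$ and in $Q$ separately, so Birkhoff's theorem extends it to $\DS$.

Next take $U=I$, $v=1$ and $x=3T$. With high probability $|Z(I,e_ie_l^T)|\le4T$ for all $i,l$. The first line of \eqref{eq:Z} follows from $I-Q=\sum_{i\ne l}Q_{il}(e_ie_i^T-e_ie_l^T)$. The last claim follows from $D=I-(I-D)$.
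\end{proof}

Set $T_0=0$ if $\rho\ge64T/(\nu n)$, and $T_0=T$ otherwise. When $T_0=0$,
\begin{equation}\label{eq:absorb}
16T\ell_D\le\tfrac{\nu}{4}\,n\cE_D\qquad\text{for all }D\in\DS .
\end{equation}

\begin{lemma}[One iteration]\label{lem:step}
Suppose that \eqref{eq:Z} holds. Let $D\in\DS$, let $Q$ be a direction at $D$, and let $D'$ be the next iterate. Then
\[
\cE_Q\le C\Big(\frac{\ell_D}{n}\cE_D+T_0\Big),\qquad \cE_{D'}\le C(\cE_Q+T_0),
\]
where $C$ depends only on $\nu$.
\end{lemma}

\begin{proof}
\emph{Step direction.} By the choice of $Q$ and Lemma~\ref{lem:main},
\[
0\ge b(D,I-Q)\ge\nu n\cE_Q-\sqrt{n\ell_D\cE_D\cE_Q}-32T\ell_Q-16T\sqrt{\ell_D/n}\,\sqrt{\ell_D\ell_Q}.
\]
The last two terms total at most $48nT$ in absolute value. If $T_0=0$, then by \eqref{eq:absorb} they total at most $\frac\nu2n\cE_Q+\sqrt{n\ell_D\cE_D\cE_Q}$. In either case, solving for $\cE_Q$ gives the first bound.

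\emph{Step size.} The derivative of $\omega\mapsto f(D+\omega(Q-D))$ is affine in $\omega$. It is nonnegative at $0$ and equals $2b(Q,Q-D)$ at $1$. So $D'=Q$ whenever $b(Q,Q-D)>0$. By Lemma~\ref{lem:main},
\begin{align*}
b(Q,Q-D)&=b(I,I-D)-b(I,I-Q)\\
&\qquad-b(I-Q,I-D)+b(I-Q,I-Q)\\
&\ge n\big(\nu\cE_D-2\cE_Q-\sqrt{\cE_D\cE_Q}\big)-32T\ell_D-64T\ell_Q .
\end{align*}
Here $32T\ell_D+64T\ell_Q$ is at most $96nT$, and at most $\frac\nu2n\cE_D+\nu n\cE_Q$ if $T_0=0$. Hence $D'=Q$ unless $\cE_D\le C(\cE_Q+T_0)$. In the latter case, use $\cE_{D'}\le\max(\cE_D,\cE_Q)$.
\end{proof}

\section{From the barycenter}

\subsection{The first two directions}

Let $p=1$ and $\varepsilon=(\log^3n/n)^{1/4}$. Note that $T\le n\varepsilon^2$.

\begin{proposition}\label{prop:two}
Under (H1) and (H2), FAQ started at $J/n$ has $\sigma_{Q_1}\le Cn\varepsilon^2$ with high probability.
\end{proposition}

\begin{proof}
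\emph{The mean of $P$.} Let $\overline P=\Ex P$. Since $x^TPy=\sum_kx_{\alpha_k}y_{\beta_k}$, Proposition~\ref{prop:sort}(b) shows that $\overline P$ is symmetric. With Jensen's inequality it also gives, for every fixed $y$ and $q$,
\[
y^T\overline Py\ge\sum_k(\Ex y_{\alpha_k})^2\ge\frac1n\Big(\Ex\sum_{k\le q}y_{\alpha_k}\Big)^2 .
\]
By Proposition~\ref{prop:sort}(a), the sets $\{\alpha_1,\dots,\alpha_q\}$ and $\{1,\dots,q\}$ differ only inside $U_q$. So the last sum is within $N\|y\|_\infty$ of $\sum_{k\le q}y_k$. Take $y=\Lambda_i-\Lambda_j$ and choose $q$ by (H2). Since $N=o(n)$,
\begin{equation}\label{eq:psd}
(\Lambda_i-\Lambda_j)^T\,\overline P\,(\Lambda_i-\Lambda_j)\ge\tfrac14\lambda^2n\,\delta_{ij}^2 .
\end{equation}

\emph{The fluctuations of $P$.} Each vertex lies in at most $N$ of the sets $U_k$. By Proposition~\ref{prop:sort}(a), the pairs $(\alpha_k,\beta_k)$ therefore form a read-$2N$ family. The $n$ terms of $\Lambda_i^TP(\Lambda_i-\Lambda_j)$ lie in $[-\delta_{ij},\delta_{ij}]$. By Hoeffding's inequality and (H1), with probability at least $1-2n^{-2}$,
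\[
|\Lambda_i^T(P-\overline P)(\Lambda_i-\Lambda_j)|\le4\delta_{ij}\sqrt{Nn\log n}\le Cn\varepsilon\,\delta_{ij}
\qquad\text{for all }i,j.
\]
Now $\tr(\Lambda P\Lambda(I-Q)^T)=\sum_{i,j}Q_{ij}\Lambda_i^TP(\Lambda_i-\Lambda_j)$, and the covariance term of $b_0(P,I-Q)$ is nonnegative. Apply \eqref{eq:gram} to $\Lambda\overline P\Lambda$ and use \eqref{eq:psd}. For all $Q\in\DS$ we obtain
\begin{equation}\label{eq:pull}
b_0(P,I-Q)\ge n\sum_{i,j}Q_{ij}\Big(\frac{\lambda^2}{8}\delta_{ij}^2-C\varepsilon\delta_{ij}\Big)
\ge\frac{\lambda^2}{16}n\sigma_Q-Cn^2\varepsilon^2 .
\end{equation}

\emph{The first step size.} Suppose no degree is clipped. Then $Q_0=P$, and $d_A(\alpha_k)$ and $d_B(\beta_k)$ are both $\mu_k+O(T)$. With $\bar\mu$ the average of the $\mu_k$,
\[
b(J/n,P-J/n)=\frac1n\sum_k(\mu_k-\bar\mu)^2+O(nT).
\]
By (H1), at most $n/4+LT$ of the $\mu_k$ lie within $n/L$ of $\bar\mu$. So the right side is at least $c_1n^2$ for a constant $c_1\in(0,1)$. Since $b(P-J/n,P-J/n)\ge-2n^2$, the function $\omega\mapsto f((1-\omega)J/n+\omega P)$ is strictly increasing on $[0,c_1/2]$. Thus $D_1=(1-\omega)J/n+\omega P$ for some $\omega\ge c_1/2$.

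\emph{The second direction.} The matrix $\Lambda J\Lambda$ is positive semidefinite, so $b_0(J/n,I-Q)\ge0$ by \eqref{eq:gram}. By \eqref{eq:pull} and Lemma~\ref{lem:main},
\[
0\ge b(D_1,I-Q_1)\ge\omega\Big(\frac{\lambda^2}{16}n\sigma_{Q_1}-Cn^2\varepsilon^2\Big)-48nT .
\]
The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bary}}

Work on the events of Lemma~\ref{lem:main} and Proposition~\ref{prop:two}. By (H3), every $D\in\DS$ satisfies
\begin{equation}\label{eq:count}
\ell_D\le\theta n+\frac{\sigma_D}{\eta^2},\qquad
\ell_D\le\theta n+\frac{\cE_D}{\eta^2+\rho}.
\end{equation}
Put $r=\theta n(\eta^2+\rho)$. Then $T\le n\varepsilon^2\le\theta n\eta^2\le r$. Proposition~\ref{prop:two} and the first bound in \eqref{eq:count} give $\ell_{Q_1}\le C\theta n$, and hence $\cE_{Q_1}\le Cr$. By Lemma~\ref{lem:step}, there is a constant $C_1$ such that $\cE_{D_2}\le2C_1r$ and
\begin{equation}\label{eq:rec}
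\max(\cE_{Q_k},\cE_{D_{k+1}})\le C_1\Big(\frac{\ell_{D_k}}{n}\cE_{D_k}+T_0\Big)\qquad\text{for all }k .
\end{equation}

(a) Suppose $\cE_{D_k}\le2C_1r$. Then $\ell_{D_k}\le(1+2C_1)\theta n$ by \eqref{eq:count}. Since $\theta\to0$ and $T_0\le r$, \eqref{eq:rec} gives $\cE_{D_{k+1}}\le2C_1r$. The claim follows by induction from $k=2$.

(b) Take $K\ge64/\nu$, so that $T_0=0$. By (a), \eqref{eq:rec} and the trivial bound $\cE_{D_2}\le2n$,
\begin{equation}\label{eq:rate}
\cE_{Q_k}\le2n\,(C\theta)^{k-1}\qquad(k\ge2).
\end{equation}
A permutation matrix $Q\ne I$ has $\cE_Q\ge2\rho>2n^{-1/2}$. So $Q_k=I$ whenever $(C\theta)^{k-1}\le n^{-3/2}$. Lemma~\ref{lem:step} then gives $\cE_{D_{k+1}}=0$, that is, $D_{k+1}=I$. Finally, (H3) forces $\eta\le1$ and hence $\theta\ge\varepsilon^2$. So $\log n/\log(1/\theta)\ge2$, and the bound on the number of steps follows.

(c) Since $\theta\ge\varepsilon^2$, we again have $T_0=0$. The $(i,k)$ entries of $A(I-D)$ and $(I-Q)B$ are at most $1-D_{kk}$ and $1-Q_{ii}$ in absolute value. Hence $|b(I-D,I-Q)|\le\ell_D\ell_Q$. For $k\ge2$, Lemma~\ref{lem:main}, \eqref{eq:absorb} and (a) give
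\[
b(D_k,I-Q)\ge\big(\tfrac34\nu\rho-C\theta\big)\,n\,\ell_Q .
\]
For large $K$ this is positive for all $Q\ne I$. So $Q_k=I$, and $D_{k+1}=I$ as in (b). \qed

\section{From the degree seed}

Assume \eqref{eq:m}. In this section $c$ and $C$ depend only on $\kappa$, provided $K$ is large. Define $u_i,v_i\in\mathbb R^s$ by
\[
u_{ia}=\frac{\sum_{l\in V_a}A_{il}}{\sqrt{p|\cI_a|}},\qquad
v_{ia}=\frac{\sum_{l\in V'_a}B_{il}}{\sqrt{p|\cI_a|}},
\]
so that $(AD_0B)_{ij}=p\langle u_i,v_j\rangle$. Put $x_i=\Ex u_i=\Ex v_i$, $g_i=u_i-x_i$ and $h_i=v_i-x_i$.

Let $\partial_a=U_{k_{a-1}}\cup U_{k_a}$, with $U_0=\emptyset$. By Proposition~\ref{prop:sort}(a), the sets $V_a$ and $V'_a$ agree with $\cI_a$ outside $\partial_a$, and they are determined by the keys in $\partial_a$.

We have $l\in U_k$ if and only if $k\in U_l$, and $U_l$ is an interval of at most $N<m$ integers. So each vertex lies in at most two of the sets $\partial_a$. The pair $(g_{ia},h_{ja})$ depends only on variables attached to $\cI_a\cup\partial_a$. For fixed $i$ and $j$, these pairs therefore form a read-$6$ family indexed by $a$.

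\subsection{Noise and signal}

\begin{lemma}\label{lem:tail}
Let $t_*=\sqrt{mp}/2$. Then $\Pr[|g_{ia}|>t]\le Ce^{-ct^2}$ for $0\le t\le t_*$, and likewise for $h_{ia}$.
\end{lemma}

\begin{proof}
We first control the dependence between $A_{il}$ and the key of $l$. Let $i,k\ne l$. Exchanging the values of $A_{il}$ and $A_{kl}$ preserves $d_A(l)$, and by \eqref{eq:standing} it changes the probability of a configuration by a factor of at most $\kappa^{-2}$. So
\[
\Pr[A_{il}=1\mid d_A(l)]\le\kappa^{-2}\,\Pr[A_{kl}=1\mid d_A(l)].
\]
Averaging over $k$ bounds the left side by $\kappa^{-2}d_A(l)/(n-1)$. Also $\Pr[d_A(l)>2np]\le2n^{-3}$. For a Borel set $E$, the sum $Y(E)=\sum_lA_{il}\mathbf 1\{\hat d_l\in E\}$ therefore satisfies
\begin{equation}\label{eq:thin}
\Ex Y(E)\le Cp\,\Ex\#\{l:\hat d_l\in E\}+1 .
\end{equation}

We now replace the cuts in rank by fixed cuts in value. The count $F(z)=\#\{l:\hat d_l\le z\}$ is a read-$2$ sum with at most $N$ nonconstant terms. Its mean is continuous in $z$. For $0<y<n$, let $z(y)$ be the least solution of $\Ex F(z)=y$. Put $z(y)=-\infty$ for $y\le0$ and $z(y)=\infty$ for $y\ge n$. Define
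\[
E_w=\big(z(k_{a-1}-w),\ z(k_a+w)\big].
\]
Let $1\le t\le t_*$ and $w=t\sqrt m\le m/2$. By Hoeffding's inequality, with probability at least $1-8e^{-t^2}$, $F$ is within $w$ of its mean at the four endpoints of $E_w$ and $E_{-w}$. On that event,
\[
Y(E_{-w})\le\sum_{l\in V_a}A_{il}\le Y(E_w).
\]
By \eqref{eq:thin}, the means of $Y(E_{\pm w})$ are at most $Cmp$. They lie within $Cpw+1\le Ct\sqrt{mp}$ of $y_0=\Ex Y(E_0)$. Both are read-$2$ sums of indicators, so Bernstein's inequality gives
\[
\Pr\Big[\Big|\sum_{l\in V_a}A_{il}-y_0\Big|>Ct\sqrt{mp}\Big]\le Ce^{-ct^2}.
\]
The sum is at most $n$, and $t_*^2\ge(K/4)\log n$. For large $K$, integrating the tail shows that the mean of the sum is within $C\sqrt{mp}$ of $y_0$. Recentering and adjusting the constants proves the lemma.
\end{proof}

\begin{lemma}\label{lem:signal}
The matrix $\Gamma_{ij}=\Ex\langle g_i,h_j\rangle$ is symmetric, and for $i\ne j$,
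\[
\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}\ge\tfrac12\kappa^3\rho\,(s-4).
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:sort}(b), $\Gamma$ is symmetric and the left side equals
\[
\sum_a\Var\big(\Ex[u_{ia}-u_{ja}\mid\cG]\big).
\]
For all but at most four values of $a$, neither $i$ nor $j$ lies in $\partial_a$. Fix such an $a$, and let $H=\cI_a\setminus(\partial_a\cup\{i,j\})$. Then $|H|\ge|\cI_a|-2N-2\ge|\cI_a|/2$.

Every $l\in H$ belongs to $V_a$, and $A_{il}$ affects no key in $\partial_a$. Therefore
\[
\sqrt{p|\cI_a|}\,(u_{ia}-u_{ja})=\sum_{l\in H}A_{il}+Y',
\]
where $Y'$ does not depend on the variables $A_{il}$, $l\in H$. The field $\cG$ was constructed independently for each entry, so the conditional expectations of the summands are independent. Moreover $\Var(\Ex[A_{il}\mid\cG])=S_{il}\ge\kappa^3\rho p$. This value of $a$ thus contributes at least $\kappa^3\rho/2$.
\end{proof}

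\subsection{Proof of Theorem~\ref{thm:seed}}

\emph{Step direction.} By \eqref{eq:m},
\begin{equation}\label{eq:s}
s\ge\frac{n}{2m}\ge\frac{K\log n}{2\rho^2}.
\end{equation}
Replace each $g_{ia}$ and $h_{ia}$ by zero when its absolute value exceeds $t_*$. For large $K$, Lemma~\ref{lem:tail} shows that a given variable changes with probability at most $n^{-20}$. The variables are bounded by $n$, so their means and the means of their products change by $O(n^{-18})$.

The truncated variables are sub-Gaussian and their products are sub-exponential, with norms at most $C$. They retain the read-$6$ property. By Proposition~\ref{prop:read} and $s\ge\log n$, with high probability, for all $i,j$,
\begin{gather*}
|\langle g_i-h_j,\,x_i-x_j\rangle|\le C|x_i-x_j|\sqrt{\log n},\\
|\langle g_i,h_j\rangle-\Gamma_{ij}|\le C\sqrt{s\log n}.
\end{gather*}
For $Q\in\DS$, the row and column sums of $Q$ give the identity
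\[
\frac{b(D_0,I-Q)}{p}=\sum_{i\ne j}Q_{ij}\Big[\tfrac12|x_i-x_j|^2+\langle g_i-h_j,\,x_i-x_j\rangle+\langle g_i,\,h_i-h_j\rangle\Big].
\]
The first two terms in the bracket sum to at least $-C\log n$. For the third, use \eqref{eq:gram} and Lemma~\ref{lem:signal}. We obtain
\[
\frac{b(D_0,I-Q)}{p}\ge\Big(\tfrac14\kappa^3\rho(s-4)-C\sqrt{s\log n}\Big)\,\ell(Q).
\]
By \eqref{eq:s}, the coefficient of $\ell(Q)$ is positive for large $K$. So $Q_0=I$.

\emph{Step size.} Each entry $(AB)_{ij}$ is a sum of independent indicators. Its mean is at most $np$ and equals
\[
\langle\Lambda_i,\Lambda_j\rangle+\mathbf 1\{i=j\}\sum_kS_{ik}+O(1).
\]
By Bernstein's inequality, with high probability all entries are within $CT$ of their means. By \eqref{eq:gram}, for all $Q\in\DS$,
\[
b(I,I-Q)\ge\big(\kappa^3\rho p(n-1)-CT\big)\,\ell(Q).
\]
The coefficient is positive, because \eqref{eq:m} implies $\rho^2np\ge K^2\log^2n$. In particular $b(I,I-D_0)>0$, so the line search takes the full step and $D_1=I$. The same inequality shows that $I$ is the only direction at $I$. \qed

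\section{Latent position models}

\subsection{Proof of Corollary~\ref{cor:seed}}

Apply Hoeffding's inequality given $X_i$. With high probability,
\[
|\mu_i-np\overline W(X_i)|\le2p\sqrt{n\log n}\le2T\qquad\text{for all }i.
\]
Since $\overline W(X)$ has a bounded density, Chernoff's bound on a grid of intervals shows that, with high probability, every interval of length $20T$ contains at most $CT/p$ of the numbers $np\overline W(X_i)$. Hence
\begin{equation}\label{eq:N}
N\le CT/p=C\sqrt{n\log n/p}.
\end{equation}
Choose the constant in the definition of $m$ so that $m\ge8N$. The other two inequalities in \eqref{eq:m} hold when $\rho^4np/\log^3n$ exceeds a large constant. Apply Theorem~\ref{thm:seed} given the positions. \qed

\subsection{Proof of Theorem~\ref{thm:latent}}

We check that (H1)--(H3) hold with high probability. The dimension matters only for (H3). Condition (H1) is \eqref{eq:N} with $p=1$.

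For (H2), note that the expectation in \eqref{eq:profile} is Lipschitz in $\tau$ with constant $C|x-x'|$. So \eqref{eq:profile} remains true, with $c$ halved, when $\tau$ is restricted to a fixed finite grid. Apply Hoeffding's inequality given $X_i$ and $X_j$. With high probability, for all $i,j$ and all grid points $\tau$, the sum
\[
\sum_k(\Lambda_{ik}-\Lambda_{jk})\,\mathbf 1\{\overline W(X_k)\le\tau\}
\]
is within $CT|X_i-X_j|$ of $n$ times the expectation in \eqref{eq:profile}. Replacing the indicator by $\mathbf 1\{\mu_k\le n\tau\}$ changes $O(T)$ terms and turns the sum into one over an initial segment. Therefore
\[
cn|X_i-X_j|\le\max_q\Big|\sum_{k\le q}(\Lambda_{ik}-\Lambda_{jk})\Big|\le n\delta_{ij}\le Cn|X_i-X_j| .
\]
This proves (H2), and also $\delta_{ij}\ge c|X_i-X_j|$.

For (H3), take $\eta=n^{-0.22}$ and $\theta=n^{-0.055}$, so that $\theta\eta^2=n^{-0.495}$. The expected number of pairs with $|X_i-X_j|<\eta/c$ is at most $Cn^2\eta^d\le Cn^{0.9}=o(\theta n)$. Markov's inequality gives (H3).

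Parts (a) and (c) now follow from Theorem~\ref{thm:bary}. For (b), we have $C\theta\le n^{-1/20}$ in \eqref{eq:rate}. So $Q_k=I$ for $k\ge31$, and $D_k=I$ for $k\ge32$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Call a pair $\{i,j\}$ \emph{close} if $|X_i-X_j|\le C_2n^{-1/4}$, where $C_2$ is a large constant. Put
\[
Y_{ij}=\sum_k(A_{ik}-A_{jk})(B_{ik}-B_{jk}).
\]
If $Q$ is a product of disjoint transpositions, then $b(I,I-Q)$ is the sum of the corresponding $Y_{ij}$.

Given the positions, the terms with $k\notin\{i,j\}$ are independent and take values in $\{-1,0,1\}$. Each takes both values $0$ and $1$ with probability at least $\kappa^4$, so its variance is bounded below. For a close pair, its mean is
\[
(\Lambda_{ik}-\Lambda_{jk})^2+S_{ik}+S_{jk}\le Cn^{-1/2}+2\rho .
\]

(a) Cover $\mathcal X$ by at most $n/2$ cubes of side $Cn^{-1/d}\le Cn^{-1/4}$. Pairing vertices within cubes gives at least $n/4$ disjoint close pairs. By the Berry--Esseen theorem, each has $\Ex\max(-Y_{ij},0)\ge c\sqrt n$.

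Let $Q$ transpose those pairs for which $Y_{ij}<0$. Then $b(I,Q-I)$ is the sum of $\max(-Y_{ij},0)$ over the pairs. Changing one variable $(A_{kl},B_{kl})$ changes this sum by at most $4$. By the bounded differences inequality, with high probability
\[
b(I,Q-I)\ge c_2n^{3/2}
\]
for a constant $c_2>0$. Also $\cE_Q\le C\sqrt n$.

By the preceding subsection, \eqref{eq:rows} holds with high probability, so Lemma~\ref{lem:main} applies. Suppose that $D$ is stationary and $\ell_D\le c_3n/\log n$. Then
\[
0\ge b(D,I-D)\ge(\nu n-\ell_D)\cE_D-48T\ell_D .
\]
Hence $\cE_D=o(\sqrt n)$ and $b(D,I-D)\ge-o(n^{3/2})$. Lemma~\ref{lem:main} also gives
\[
|b(I-D,I-Q)|\le\big(32\sqrt{c_3}+o(1)\big)n^{3/2}.
\]
For small $c_3$ it follows that
\[
b(D,Q-D)=b(I,Q-I)+b(I-D,I-Q)+b(D,I-D)>0,
\]
which contradicts stationarity.

(b) Cover $\mathcal X$ by at most $Cn^{7/4}$ cubes of side $n^{-1/4}$. Before sampling the positions, split the vertices into $\lfloor n^{1/10}\rfloor$ groups of size at least $\lfloor n^{9/10}\rfloor$. By the birthday bound, a given group has no two vertices in one cube with probability at most $\exp(-cn^{1/20})$. So with high probability we can select a close pair in every group.

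For each selected pair, let $Y'_{ij}$ be the sum $Y_{ij}$ restricted to vertices $k$ outside all selected pairs. Given the positions, these sums are independent, and $|Y_{ij}-Y'_{ij}|\le2n^{1/10}$. If $\rho\le c\sqrt{\log n/n}$ with $c$ small, the Berry--Esseen theorem gives
\[
\Pr[Y'_{ij}<-\sqrt n\,]\ge n^{-1/20}.
\]
With high probability, therefore, some selected pair has $Y_{ij}<0$. Its transposition $Q$ satisfies $b(I,Q-I)=-Y_{ij}>0$ and $f(Q)-f(I)=-2Y_{ij}+4A_{ij}B_{ij}>0$. \qed

\end{document}
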